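\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\knl}{\mathfrak{K}}
\newcommand{\Hx}{\mathcal{H}_X}
\newcommand{\Ho}{\mathcal{H}_\Omega}
\newcommand{\prj}{\mathbf{P}_\Omega}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dotp}[1]{\langle #1\rangle_{\Hx}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Global Convergence of RKHS Embedded Adaptive Estimation for Gaussian Kernels and Generic Controllable Plants}
\author{Claude}
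\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the adaptive estimation, in a reproducing kernel Hilbert space (RKHS), of the unknown scalar function $f$ in the plant $\dot x=Ax+Bf(x)$. Guo, Paruchuri and Kurdila proved that the RKHS embedded estimate converges over a subset of the state space when that subset is persistently excited (PE). For Gaussian kernels and generic plants, we remove both the PE hypothesis and the restriction to a subset. Suppose that the state dimension is at least two, $A$ is Hurwitz, and $(A,B)$ is controllable. For every $f$ in an open and dense subset of the Gaussian RKHS, and every initial state, we prove that the estimate converges to $f$ from all initial guesses, uniformly on every bounded set, if and only if the state does not tend to an equilibrium. The convergence holds in the RKHS norm when the trajectory is periodic, when it approaches a hyperbolic periodic orbit, or when the plant is planar. The main step is to show that, for these $f$, no nonzero entire function vanishes on a nonconstant orbit. We also derive a convergence criterion for bounded kernels with a nonvanishing, continuously differentiable feature map, which contains the partial PE theorem for those kernels. An example shows that the genericity assumption cannot be dropped.
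\end{abstract}

\section{Introduction}
\label{sec:intro}
An adaptive estimator observes a single trajectory, and it is natural to ask how much of an unknown nonlinearity it can recover from so little data. We consider this question for the plant
\begin{equation}
\label{eq:plant}
\dot x(t)=Ax(t)+Bf(x(t)),\qquad x(0)=x_0\in X=\RR^d,
\end{equation}
where the Hurwitz matrix $A$ and the vector $B\neq0$ are known. The unknown function $f:X\to\RR$ belongs to a reproducing kernel Hilbert space (RKHS) $\Hx$. The RKHS embedding method produces estimates $\hat x(t)\in\RR^d$ and $\hat f(t)\in\Hx$. Their errors $\tilde x=x-\hat x$ and $\tilde f=f-\hat f$ obey
\begin{equation}
\label{eq:error}
\begin{bmatrix}\dot{\tilde x}(t)\\ \dot{\tilde f}(t)\end{bmatrix}
=\begin{bmatrix}A&B\calE_{x(t)}\\-\mu(B\calE_{x(t)})^*P&0\end{bmatrix}
\begin{bmatrix}\tilde x(t)\\ \tilde f(t)\end{bmatrix}.
\end{equation}
Here $\calE_xg=g(x)$, $\mu>0$, and $A^TP+PA=-Q$ for a symmetric positive definite matrix $Q$.

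The main theorem of Guo, Paruchuri and Kurdila \cite{gpk} concerns the orthogonal projection $\prj$ onto the subspace generated by the kernel functions centered in a set $\Omega$. It states that $\|\prj\tilde f(t)\|_{\Hx}\to0$ if $\Omega$ is partially persistently excited (PE). We show that, for a Gaussian kernel and a generic controllable plant, the same estimator learns $f$ at every point of $X$, including points that the trajectory never approaches. The only requirement on the trajectory is that it does not tend to an equilibrium.

\subsection{Historical Perspectives}
In finite dimensions, the relation between PE and the stability of equations like \eqref{eq:error} goes back to Morgan and Narendra \cite{morgan}. The RKHS embedding method is developed in \cite{bobade}. Reference \cite{kgpb} shows that PE sets lie in the positive limit set when the RKHS contains enough bump functions, and \cite{pgk} gives sufficient conditions for the excitation of finite-dimensional spaces of kernel functions. Boffi, Tu and Slotine \cite{boffi} obtain convergence of tracking and prediction errors for nonparametric laws without PE. That conclusion does not identify the unknown function.

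Brivadis, Chaillet and Auriol \cite{brivadis} observe that compactness of the Gramian excludes the classical PE inequality in infinite dimensions. They assume a lower bound in a weaker norm and obtain convergence in a weaker norm. In these identification results, excitation remains a hypothesis on the trajectory of an unknown plant. For the Gaussian kernel, the hypothesis of \cite{gpk} fails on every nonconstant trajectory, as Proposition~\ref{prop:pe} shows.

\subsection{Identification from a Single Orbit}
An orbit identifies $f$ within a linear space of functions exactly when no nonzero member of the space vanishes on it. Shumaylov et al.\ \cite{shumaylov} study this property for continuous and real analytic functions. In the analytic case, they show that a chaotic attractor of dimension greater than $d-1$ is sufficient. Boull\'e et al.\ \cite{boulle} prove a zero-one law for identification with a finite dictionary from one random input. Our setting has no input, the dictionary is infinite, and the limit set may be a closed curve.

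We use the fact that the elements of a Gaussian RKHS are entire. Such a function vanishes on a real orbit only if it vanishes on the complex leaf through that orbit. Dense leaves are a familiar phenomenon. Golenishcheva-Kutuzova and Kleptsyn \cite{gk} prove that a generic analytic foliation of $\CC^2$ is minimal, and Loray and Rebelo \cite{loray} construct open sets of minimal foliations of projective space. Those theorems allow every component of the vector field to vary. Here only one real scalar function may vary, and its perturbation must be small in the RKHS norm, which restricts its growth throughout $\CC^d$.

Several of our tools are borrowed. We use the method of limiting equations \cite{artstein}, a doubling argument of the kind in \cite{pqs}, the extraction of vector fields from holonomy maps near the identity \cite{nakai,loray}, the covering argument for iterated contractions \cite{hutchinson,homburg}, and rotated vector fields in the plane \cite{duff}.

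\subsection{Contributions}
The main result is Theorem~\ref{th:main}. Let the kernel be Gaussian, let $d\geq2$, and let $(A,B)$ be controllable. Then there is an open dense set $\calU\subset\Hx$ such that, for all $f\in\calU$ and $x_0\in X$,
\[
\begin{array}{c}\hat f(t)\to f\text{ uniformly on bounded subsets of }X,\\ \text{for every initial estimate}\end{array}
\quad\Longleftrightarrow\quad
\begin{array}{c}x(t)\text{ does not tend}\\ \text{to an equilibrium.}\end{array}
\]
If the trajectory is nonconstant and periodic, or approaches a hyperbolic periodic orbit, then $\|\tilde f(t)\|_{\Hx}\to0$. This is the conclusion of \cite{gpk} with $\Omega=X$. When $d=2$, it holds on every trajectory that does not tend to an equilibrium.

The proof has two parts. Theorem~\ref{th:conv} replaces PE by a qualitative condition on the orbits in the limit set. The condition allows the trajectory to remain near saddles for arbitrarily long times. Theorem~\ref{th:generic} then verifies this condition, for all nonconstant orbits at once, on an open dense set of plants.

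Section~\ref{sec:review} collects facts about RKHS, and Section~\ref{sec:problem} states the excitation conditions. The two parts of the proof occupy Sections~\ref{sec:conv} and~\ref{sec:generic}. Section~\ref{sec:main} combines them and gives an example.

\section{Review of RKHS}
\label{sec:review}
\subsection{Notations}
The Euclidean norm on $\RR^d$ or $\CC^d$ is written $|\cdot|$. We put $z\cdot z'=\sum_jz_jz_j'$, without conjugation, and $\phi(z)=z\cdot z$. The letters $C$ and $c$ denote positive constants that may change from line to line. The vector field of the plant is $v_f(x)=Ax+Bf(x)$, and $\omega^+(x_0)$ is the positive limit set of its trajectory. An orbit is the image of a solution defined on all of $\RR$. An equilibrium is hyperbolic if its Jacobian has no eigenvalue on the imaginary axis.

\subsection{Regular Kernels and Subspaces}
Let $\knl$ be the kernel of $\Hx$ and $\knl_x=\knl(\cdot,x)$, so that $g(x)=\dotp{g,\knl_x}$. For $\Omega\subseteq X$, let $\Ho$ be the closed span of $\{\knl_x:x\in\Omega\}$ and let $\prj$ be the orthogonal projection onto it. Then $\prj g=0$ exactly when $g$ vanishes on $\Omega$.

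Throughout the paper, the kernel is assumed to be \emph{regular}. By this we mean that $0<\knl(x,x)\leq\bar k^2$ for all $x$, and that $x\mapsto\knl_x$ is continuously differentiable from $X$ to $\Hx$. Gaussian kernels are regular, as are Sobolev--Mat\'ern kernels of order $\nu>1$. Every $g\in\Hx$ is then bounded and $C^1$, and norm convergence implies $C^1$ convergence on compact sets. Thus the solutions of \eqref{eq:plant} exist for all real times. Since $A$ is Hurwitz, they eventually remain in a ball whose radius is locally uniform in $f$.

\subsection{The Gaussian RKHS}
A Gaussian kernel has the form $\knl(x,y)=\exp(-(x-y)^T\Sigma(x-y))$ with $\Sigma$ positive definite. A linear change of variables gives $\Sigma=I$. The functions $(2^{|\alpha|}/\alpha!)^{1/2}x^\alpha e^{-\phi(x)}$ then form an orthonormal basis of $\Hx$ \cite{steinwart}. We use three facts.
\begin{itemize}
\item[(G1)] Each $g\in\Hx$ extends to an entire function on $\CC^d$, and $|g(z)|\leq e^{2|\im z|^2}\|g\|_{\Hx}$.
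\item[(G2)] The functions $pe^{-\phi}$, with $p$ a real polynomial, are dense in $\Hx$.
\item[(G3)] The function $pe^{-3\phi/2}$ belongs to $\Hx$ for every real polynomial $p$.
\end{itemize}
The first two follow from the basis. For the third, the squared norm of $g$ is a constant multiple of $\int|\mathcal Fg(\xi)|^2e^{|\xi|^2/4}d\xi$, where $\mathcal F$ is the Fourier transform \cite[Ch.~10]{wendland}. The transform of $pe^{-3\phi/2}$ is a polynomial times $e^{-|\xi|^2/6}$, so this integral is finite.

\section{Problem Statement}
\label{sec:problem}
\subsection{RKHS Embedding Method}
We study the estimator of \cite{bobade,gpk} without modification:
\begin{equation}
\label{eq:estimator}
\dot{\hat x}(t)=A\hat x(t)+B\hat f(t,x(t)),\qquad
\dot{\hat f}(t)=\mu\big(B^TP(x(t)-\hat x(t))\big)\knl_{x(t)}.
\end{equation}
Its errors satisfy Equation~\eqref{eq:error}. The coefficients of that linear equation are bounded operators that depend continuously on $t$. It therefore has unique solutions in $\RR^d\times\Hx$, both forward and backward in time.

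\subsection{Excitation Conditions}
\begin{definition}[Partial PE \cite{gpk}]
The trajectory satisfies PE.1 for $\Omega$ if there are $T_0,\Delta,\delta,\gamma>0$ such that, for all $t\geq T_0$ and $g\in\Hx$, some $s\in[t,t+\Delta]$ satisfies
\[
\Big|\int_s^{s+\delta}g(x(\tau))\,d\tau\Big|\geq\gamma\|\prj g\|_{\Hx}.
\]
It satisfies PE.2 if there are $T_0,\Delta,\gamma>0$ such that, for all $t\geq T_0$ and $g\in\Hx$,
\begin{equation}
\label{eq:pe2}
\int_t^{t+\Delta}g(x(\tau))^2\,d\tau\geq\gamma\|\prj g\|_{\Hx}^2.
\end{equation}
\end{definition}
The main theorem of \cite{gpk} assumes PE.1, which implies PE.2 by the Cauchy--Schwarz inequality. We use a weaker condition.

\begin{definition}[Condition D]
A set $\Gamma\subseteq X$ \emph{determines} $\Omega$ if every $g\in\Hx$ that vanishes on $\Gamma$ also vanishes on $\Omega$. The trajectory satisfies \emph{condition D} for $\Omega$ if every orbit in $\omega^+(x_0)$ determines $\Omega$, with one exception: hyperbolic equilibria are exempt when $\omega^+(x_0)$ contains more than one point.
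\end{definition}

\begin{proposition}
\label{prop:pe}
Suppose the trajectory satisfies PE.2 for a nonempty set $\Omega$. Then condition D holds for $\Omega$, and $\Ho$ is finite-dimensional. If the kernel is Gaussian, the trajectory is constant.
\end{proposition}
\begin{proof}
Let $x(t_n)\to y$ with $t_n\to\infty$. Passing to the limit in \eqref{eq:pe2} shows that $\prj g=0$ whenever $g$ vanishes on the orbit of $y$. This gives condition D. Summing \eqref{eq:pe2} over $n$ orthonormal elements of $\Ho$ and using Bessel's inequality gives $n\gamma\leq\Delta\bar k^2$.

Now let the kernel be Gaussian and take $y\in\Omega$. Since $|g(y)|\leq\|\prj g\|_{\Hx}$, we have
\[
\int_{T_0}^{T_0+\Delta}g(x(\tau))^2\,d\tau\geq\gamma g(y)^2.
\]
By (G2) and the Weierstrass theorem, this inequality extends to every continuous $g$. Letting $g$ decrease to the indicator of $\{y\}$ shows that $x(\tau)=y$ on a set of times of positive measure. A nonconstant solution has nowhere vanishing velocity, so it visits $y$ only at isolated times.
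\end{proof}

\section{Convergence of RKHS Embedding Method}
\label{sec:conv}
A trajectory may spend a long time near a hyperbolic equilibrium, but it travels only a short distance there. We record this standard fact in the form that we need.

\begin{lemma}
\label{lem:length}
Let $\bar x$ be a hyperbolic equilibrium of $v_f$. There are a closed ball centered at $\bar x$, a neighborhood of $f$ in $\Hx$, and a constant $C$ with the following properties. For every plant in this neighborhood, each orbit segment in the ball has length at most $C\sup|\dot x|$, and each orbit contained in the ball is constant.
\end{lemma}
\begin{proof}
Let $J=Dv_f(\bar x)$. Lyapunov equations on the stable and unstable subspaces give a symmetric matrix $S$ with $J^TS+SJ<0$. This inequality persists for nearby points and nearby plants. Along an orbit in a small ball, $Z=\dot x^TS\dot x$ therefore satisfies $\dot Z\leq-c|\dot x|^2$ and $|Z|\leq C|\dot x|^2$. If the orbit is nonconstant, $Z$ is strictly decreasing. Except at its possible single zero,
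\[
\frac{d}{dt}\big(\sgn(Z)|Z|^{1/2}\big)\leq-c|\dot x|.
\]
Integration gives the length bound. We also have $\dot Z\leq-c|Z|$. If a nonconstant orbit stayed in the ball for all real times, $Z$ would be unbounded in one time direction, which is impossible.
\end{proof}

\begin{theorem}
\label{th:conv}
Let the kernel be regular and $f\in\Hx$. Suppose the trajectory satisfies condition D for $\Omega$. Then, for every initial error, $\tilde x(t)\to0$ and $\prj\tilde f(t)\to0$ weakly in $\Hx$. Moreover, $\tilde f(t,\cdot)\to0$ uniformly on bounded subsets of $\Omega$. We have $\|\prj\tilde f(t)\|_{\Hx}\to0$ in each of the following cases:
\begin{itemize}
\item[(i)] $\Ho$ is finite-dimensional;
\item[(ii)] $\int_0^\infty|x(t)-x_*(t)|\,dt<\infty$ for a periodic solution $x_*$ of the plant.
\end{itemize}
\end{theorem}
By Proposition~\ref{prop:pe}, case (i) contains the main theorem of \cite{gpk} for regular kernels, even with PE.2 in place of PE.1.

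\begin{proof}
\emph{Step 1: the residual.} As in \cite{gpk}, the function
\[
V=\mu\tilde x^TP\tilde x+\|\tilde f\|_{\Hx}^2
\]
satisfies $\dot V=-\mu\tilde x^TQ\tilde x$. The errors and their derivatives are thus bounded, and Barbalat's lemma gives $\tilde x\to0$. The residual $\eta(t)=\dotp{\tilde f(t),\knl_{x(t)}}$ has a bounded derivative. Hence $\dot{\tilde x}=A\tilde x+B\eta$ is uniformly continuous, and Barbalat's lemma also gives $\dot{\tilde x}\to0$. Consequently,
\begin{equation}
\label{eq:residual}
\tilde x(t)\to0,\qquad\eta(t)\to0,\qquad\|\dot{\tilde f}(t)\|_{\Hx}\to0.
\end{equation}

\emph{Step 2: limiting orbits.} Suppose that $t_n\to\infty$, $x(t_n)\to\bar x$, and $\tilde f(t_n)\to g$ weakly. For fixed $s\in\RR$, Equation~\eqref{eq:residual} shows that $\tilde f(t_n+s)\to g$ weakly. The functions $\knl_{x(t_n+s)}$ converge in norm, and $\eta(t_n+s)\to0$. Therefore $g$ vanishes on the orbit of $\bar x$.

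\emph{Step 3: passage near an equilibrium.} Fix $y\in\Omega$, and suppose that $|\tilde f(t_n,y)|\geq\kappa>0$ for some $t_n\to\infty$. Pass to a subsequence as in Step 2. The orbit of $\bar x$ cannot determine $\Omega$. By condition D, $\bar x$ is a hyperbolic equilibrium and $\omega^+(x_0)\neq\{\bar x\}$.

Take $\rho$ so small that the closed ball of radius $\rho$ about $\bar x$ lies in the ball of Lemma~\ref{lem:length}, contains no other equilibrium, and does not contain $\omega^+(x_0)$. For large $n$, let $s_n$ be the last time before $t_n$ at which $|x-\bar x|=\rho$. Then $s_n\to\infty$. No limit point of $x(s_n)$ is an equilibrium, so Step 2 and condition D give
\begin{equation}
\label{eq:entry}
\tilde f(s_n,y)\to0.
\end{equation}
By Lemma~\ref{lem:length}, the curve $t\mapsto\knl_{x(t)}$ has length at most $C\rho$ on $[s_n,t_n]$. Here and below, $C$ is independent of $n$ and $\rho$. Put $I(t)=\mu\int_{s_n}^tB^TP\tilde x(\tau)\,d\tau$. Integration by parts in the update law yields
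\begin{equation}
\label{eq:parts}
\tilde f(t)-\tilde f(s_n)=-I(t)\knl_{x(t)}+\int_{s_n}^tI(\tau)\frac{d}{d\tau}\knl_{x(\tau)}\,d\tau.
\end{equation}
Evaluate this identity at $x(t)$, and use $|\tilde f(s_n,x(t))|\leq|\eta(s_n)|+C\rho$. For $t\in[s_n,t_n]$ we obtain
\[
\knl(x(t),x(t))\,|I(t)|\leq|\eta(t)|+|\eta(s_n)|+C\rho+C\rho\sup_{[s_n,t_n]}|I|.
\]
The diagonal of the kernel is bounded below near $\bar x$. For small $\rho$ we can absorb the last term, which gives $\sup|I|\leq C\rho+o(1)$. Equation~\eqref{eq:parts} now implies
\[
\|\tilde f(t_n)-\tilde f(s_n)\|_{\Hx}\leq C\rho+o(1).
\]
Together with \eqref{eq:entry}, this gives $\kappa\leq C\rho$ for all small $\rho$, a contradiction.

Thus $\tilde f(t,y)\to0$ for every $y\in\Omega$. Since $\tilde f$ is bounded in norm, $\prj\tilde f(t)\to0$ weakly. The convergence is uniform on bounded subsets of $\Omega$, because the corresponding kernel functions form precompact sets. Case (i) follows at once.

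\emph{Step 4: periodic limits.} Let $T$ be a period of $x_*$, and let $U$ be the time-$T$ map of \eqref{eq:error} along $x_*$. It is a contraction in the Hilbert norm $V^{1/2}$, so
\[
\RR^d\times\Hx=\ker(\id-U)\oplus\overline{\operatorname{ran}(\id-U)}.
\]
Step 1, applied to $x_*$, shows that $U^n(\id-U)\to0$ strongly. Hence $U^n$ converges strongly. By \eqref{eq:residual}, every error solution along $x_*$ converges in norm.

Now take an error solution along $x$, and compare it with the error solution along $x_*$ that agrees with it at time $nT$. Both evolutions are contractive. By variation of constants, their distance at all later times is at most $C\int_{nT}^\infty|x-x_*|\,dt$. This tends to zero with $n$, so the original solution is Cauchy as $t\to\infty$. Thus $\prj\tilde f(t)$ converges in norm, and its limit is zero by Step 3.
\end{proof}

The next theorem treats trajectories that come to rest.

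\begin{theorem}
\label{th:converse}
Let the kernel be regular and $\dim\Hx=\infty$. Suppose $x(t)$ tends to a hyperbolic equilibrium $\bar x$. Then the initial errors for which $\tilde f(t,y)\to0$ at every $y\in X$ lie in a closed subspace of $\RR^d\times\Hx$ of infinite codimension.
\end{theorem}
\begin{proof}
Near $\bar x$ we have $|x-\bar x|\leq C|v_f(x)|$. Lemma~\ref{lem:length} therefore gives $\int_0^\infty|x(t)-\bar x|\,dt<\infty$. If $g\in\Hx$ and $g(\bar x)=0$, then
\[
\frac{d}{dt}\dotp{\tilde f(t),g}=-\mu B^TP\tilde x(t)\,g(x(t))
\]
is integrable. Hence $\Lambda_g=\lim_{t\to\infty}\dotp{\tilde f(t),g}$ is a bounded linear functional of the initial error. For the solution that takes the value $(0,g)$ at time $T$,
\[
\big|\Lambda_g-\|g\|_{\Hx}^2\big|\leq C\|g\|_{\Hx}\int_T^\infty|g(x(t))|\,dt.
\]
Taking $T$ large shows that the linear map $g\mapsto\Lambda_g$ is injective. Its domain is infinite-dimensional. Pointwise convergence to zero on $X$ implies weak convergence to zero, and so requires that all these functionals vanish.
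\end{proof}

\section{Orbits of Generic Plants}
\label{sec:generic}
This section proves the following theorem.

\begin{theorem}
\label{th:generic}
Let the kernel be Gaussian, $d\geq2$, $A$ Hurwitz, and $(A,B)$ controllable. There is an open dense set $\calU_0\subset\Hx$ such that, for every $f\in\calU_0$,
\begin{itemize}
\item[(i)] all equilibria of the plant in $X$ are hyperbolic;
\item[(ii)] an entire function on $\CC^d$ that vanishes on an arc of a nonconstant real orbit is identically zero.
\end{itemize}
\end{theorem}

We first find a dense family of plants for which the complex continuation of every nonconstant orbit runs to infinity in the direction $\ii B$. We then perturb the plant so that these continuations, far from the real space, become dense in an open set. The construction involves only compact families of paths, so it survives further small perturbations.

\subsection{Complex Leaves and Model Functions}
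After a linear change of variables and a rescaling of $f$, we may assume that $\Sigma=I$ and $B=(0,\dots,0,1)^T$. Write $z=(u,w)\in\CC^{d-1}\times\CC$. By (G1), the plant extends to the holomorphic system
\begin{equation}
\label{eq:complex}
\dot u=A_0u+bw,\qquad\dot w=F(z):=a\cdot z+f(z),
\end{equation}
where $A_0$, $b$ and $a$ are real. The pair $(A_0,b)$ is controllable by the Hautus test.

The following lemma uses standard transversality arguments. It is proved in the Appendix.

\begin{lemma}
\label{lem:hyp}
The set of $f\in\Hx$ whose real equilibria are all hyperbolic is open and dense. If $d=2$, it contains an open dense set $\calU_2$ on which every positive limit set is an equilibrium or a hyperbolic periodic orbit.
\end{lemma}

The \emph{leaf} $L_f(z)$ is the set of points reached from $z$ by continuing the solution of \eqref{eq:complex} along paths in complex time. If an entire function vanishes on an arc of the real orbit of $x$, it vanishes on $L_f(x)$ by analytic continuation. A leaf through a real point is invariant under complex conjugation.

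A \emph{lift} of a path in the $w$-plane is a solution along that path of
\begin{equation}
\label{eq:lift}
\frac{du}{dw}=\frac{A_0u+bw}{F(u,w)}
\end{equation}
that avoids the zeros of $F$. A lift lies in one leaf, as is seen by putting $dt=dw/F$. The \emph{holonomy} of the path sends the initial value of $u$ to its final value. It is holomorphic on the open set where the lift exists. Concatenating paths composes their holonomies, and reversing a path inverts its holonomy. By (G1), lifts and solutions along a fixed path persist under small changes of the initial point and of $f\in\Hx$, and they depend continuously on both.

Controllability gives a real linear form $\ell$ with $\ell(A^jB)=0$ for $0\leq j\leq d-2$ and $\ell(A^{d-1}B)=1$. Along a solution, $y=\ell(z)$ satisfies
\begin{equation}
\label{eq:flat}
y^{(j)}=\ell(A^jz)\quad(0\leq j<d),\qquad y^{(d)}=\ell(A^dz)+f(z),
\end{equation}
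and $z$ is a linear function of $(y,\dots,y^{(d-1)})$. A \emph{model function} is a function
\begin{equation}
\label{eq:model}
f_*=pe^{-\phi}+\epsilon e^{-3\phi/2},\qquad p=p_0+\delta\ell^N,
\end{equation}
where $p_0$ is a real polynomial, $N>\max(1,\deg p_0)$, and $\delta,\epsilon>0$. By (G2) and (G3), model functions are dense in $\Hx$.

\subsection{Escape of the Leaves}
For $M>0$, define the open set
\[
E_M=\{z\in\CC^d:\re\phi(z)<-M\log(2+|z|)\}.
\]
When $M$ is large, the term $\epsilon e^{-3\phi/2}$ dominates the vector field on $E_M$.

\begin{lemma}
\label{lem:reach}
Let $f_*$ be a model function, and let $x\in\RR^d$ not be an equilibrium. Then $L_{f_*}(x)$ meets $E_M$ for every $M>0$.
\end{lemma}
\begin{proof}
Write $L=L_{f_*}(x)$ and $v=v_{f_*}$. Suppose, to the contrary, that
\begin{equation}
\label{eq:avoid}
\re\phi(z)\geq-M\log(2+|z|)\qquad\text{for all }z\in L.
\end{equation}
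We use the Borel--Carath\'eodory inequality: if $h$ is holomorphic on $|t|<2\rho$, $h(0)=0$, and $\re h\leq H$, then $|h|\leq2H$ on $|t|\leq\rho$. We also use the fact that a solution bounded on a disc extends holomorphically to a larger disc. This follows from uniform local existence.

\emph{Step 1: a bound on the speed.} We claim that
\begin{equation}
\label{eq:speed}
|v(z)|\leq C(2+|z|)\log(2+|z|)\qquad\text{for all }z\in L.
\end{equation}
Fix $z_0\in L$ and put $r=2+|z_0|$. We may assume that $r$ is large and $|v(z_0)|\geq r\log r$. By \eqref{eq:model} and \eqref{eq:avoid}, there is $M_1\geq1$, independent of $z_0$, such that $|v|\leq r^{M_1}$ on $L\cap\{|z-z_0|\leq r\}$. Set
\[
\lambda=\frac{r}{20M_1\log r}.
\]
Call $z\in L$ \emph{steady} if the solution starting at $z$ is holomorphic on $|t|<\lambda/|v(z)|$ and has speed at most $2|v(z)|$ there. If $z$ is not steady, consider the largest disc on which the solution is holomorphic and obeys this speed bound. Its boundary gives a point $z'\in L$ with
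\[
|v(z')|=2|v(z)|,\qquad|z'-z|\leq2\lambda.
\]
Repeat this replacement, starting from $z_0$. During the first $2M_1\log r$ replacements, the points stay within $r/5$ of $z_0$. The bound $|v|\leq r^{M_1}$ permits at most $M_1\log r/\log2$ doublings there. The process therefore stops at a steady point $z_1=(u_1,w_1)$ with $|z_1-z_0|\leq r/5$ and $S:=|v(z_1)|\geq|v(z_0)|$.

Let $(u(\tau),w(\tau))$ be the solution from $z_1$ at time $t=\lambda\tau/S$, for $|\tau|<1$. It stays within $r$ of $z_0$, and its derivative at $\tau=0$ has norm $\lambda$. By \eqref{eq:complex},
\[
|u'(\tau)|\leq Cr\lambda/S\leq C\lambda/\log r.
\]
Thus $|w'(0)|\geq\lambda/2$ for large $r$.

Since $S\geq r\log r$, we have $|f_*(z_1)|\geq1$, which forces $\re\phi(z_1)\leq C\log r$. Apply the Borel--Carath\'eodory inequality to $\phi(z_1)-\phi(u(\tau),w(\tau))$, using \eqref{eq:avoid}. It shows that this function is $O(\log r)$ on $|\tau|\leq1/2$. As $w^2=\phi-u\cdot u$, we obtain on that disc
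\[
|w(\tau)^2-w_1^2|\leq\Delta:=C\log r+Cr^2\lambda/S.
\]
Hence $w(\tau)$ is within $\sqrt\Delta$ of $w_1$ or of $-w_1$. By connectedness, $|w(\tau)-w_1|\leq3\sqrt\Delta$. Cauchy's estimate gives $\lambda/2\leq6\sqrt\Delta$. Since $\log r=o(\lambda^2)$, it follows that $S\leq Cr^2/\lambda\leq Cr\log r$. This proves \eqref{eq:speed}.

\emph{Step 2: the solution lies on a quadric.} Let $z(t)$ be the solution starting at $x$. Integration of \eqref{eq:speed} along rays shows that it is entire and that
\[
\log\mathcal M(\rho)\leq Ce^{C\rho},\qquad\text{where }\mathcal M(\rho)=\max_{|t|\leq\rho}(2+|z(t)|).
\]
Put $\Phi(\rho)=\max_{|t|\leq\rho}|\phi(z(t))|$. We have
\begin{equation}
\label{eq:bootstrap}
\Phi(\rho)\leq C\log\mathcal M(2\rho),\qquad
\mathcal M(\rho)\leq Ce^{C\rho}\big(1+\Phi(\rho)^{1/2}\big).
\end{equation}
The first inequality follows from \eqref{eq:avoid} and the Borel--Carath\'eodory inequality. The second follows from $|w|\leq|u|+|\phi|^{1/2}$ and Gronwall's inequality for $\dot u=A_0u+bw$. Applying the two inequalities in turn gives $\Phi(\rho)\leq Ce^{C\rho}$, then $\mathcal M(\rho)\leq Ce^{C\rho}$, and finally $\Phi(\rho)\leq C(1+\rho)$. By Liouville's theorem, $\phi(z(t))$ is affine in $t$. The real forward trajectory is bounded, so $\phi(z(t))$ is a constant $\phi_0$.

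\emph{Step 3: contradiction.} Equations~\eqref{eq:flat} and \eqref{eq:model} now give
\[
\delta e^{-\phi_0}y^N=y^{(d)}-\ell(A^dz)-e^{-\phi_0}p_0(z)-\epsilon e^{-3\phi_0/2}.
\]
Let $Y(\rho)=1+\max_{|t|\leq\rho}|y(t)|$. By Cauchy's estimates, $Y(\rho)^N\leq CY(\rho+1)^{N-1}$. If $Y$ were unbounded, this would force $\log Y(\rho)$ to grow exponentially, contrary to $\mathcal M(\rho)\leq Ce^{C\rho}$. So $y$ is constant, and hence $z$ is constant. This contradicts the choice of $x$.
\end{proof}

Once a leaf has reached $E_M$, it can be followed upward in the $w$-plane with almost no change in $u$. We allow an extra factor in the dominant term for later use.

\begin{lemma}
\label{lem:climb}
For each model function \eqref{eq:model}, there is $M$ with the following property. Let $\theta$ be entire and let
\[
F=a\cdot z+pe^{-\phi}+\epsilon\theta e^{-3\phi/2}.
\]
Let $z_0=(u_0,w_0)\in E_M$ with $\im w_0\geq0$. Suppose that $|\theta(u,w_0+\ii s)|\geq1/2$ whenever $|u-u_0|\leq1$ and $0\leq s\leq s_1$. Then the path $w_0+\ii s$, $0\leq s\leq s_1$, has a lift from $u_0$ on which $|u-u_0|\leq1$.
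\end{lemma}
\begin{proof}
Put $r=2+|z_0|$. As long as $|u-u_0|\leq1/r$, we have $|u\cdot u-u_0\cdot u_0|\leq2$. Also $\re(w_0+\ii s)^2\leq\re w_0^2-s^2$. Therefore
\[
|e^{-\phi}|\geq e^{-2}r^Me^{s^2},\qquad|a\cdot z|+|p(z)|\leq Cr^N(1+s)^N.
\]
Since $r\geq2$, a sufficiently large $M$ ensures that $|F|\geq(\epsilon/4)|e^{-\phi}|^{3/2}$. Then \eqref{eq:lift} gives
\[
|du/ds|\leq Cr^{1-3M/2}(1+s)e^{-3s^2/2},
\]
with $C$ independent of $M$, $z_0$ and $\theta$. For large $M$, the integral of the right side over $[0,\infty)$ is less than $1/r$. The lift thus remains in $|u-u_0|<1/r$ and exists up to $s_1$.
\end{proof}

\subsection{Construction of Contracting Holonomy Maps}
We next place zeros of $F$ at a great height in the $w$-plane. A loop around one of them moves $u$ very little, but long compositions of such loops approximate prescribed contractions.

\begin{lemma}
\label{lem:holonomy}
Let $f_*$ be a model function and $R\geq1$. Let $q_\nu\in\CC^{d-1}$ be finitely many points with $|q_\nu|\leq R$. There are a real polynomial $\Theta(u,\zeta)$ with $\Theta(u,0)=1$, and a number $\sigma\in(0,1/2)$, such that the following statements hold for
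\begin{equation}
\label{eq:fW}
f_W=pe^{-\phi}+\epsilon\,\Theta(u,w/W)\,e^{-3\phi/2}
\end{equation}
and all sufficiently large integers $W$.
\begin{itemize}
\item[(a)] We have $|\Theta(u,\zeta)|\geq1/2$ for $|u|\leq R$ and $|\zeta|\leq2\sigma$.
\item[(b)] Every segment in $\{\im w=\sigma W,\ |\re w|\leq R\}$ has a lift from each $|u|\leq R$, and $u$ changes by less than $1$ along it.
\item[(c)] There are loops based at $w_*=\ii\sigma W$ whose holonomies $G_\nu$ are defined on $|u|\leq4R$ and satisfy there
\begin{equation}
\label{eq:contract}
|G_\nu(u)-q_\nu-u/2|<R/8.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
Steps 1--3 apply to any complex polynomials $k_1(u),\dots,k_J(u)$ and any sufficiently large integer $n$. These are chosen in Step 4, before $W$ is taken large.

\emph{Step 1: the polynomial $\Theta$.} By Lagrange interpolation in $\zeta$, there is a real polynomial $H(u,\zeta)$ such that $H(u,0)=0$ and
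\[
H(u,\ii j)=\tfrac32u\cdot u-k_l(u)\qquad\text{for }j\in\{2l-1,2l\},\quad1\leq l\leq J.
\]
Real coefficients are obtained by prescribing at $-\ii j$ the polynomial with conjugate coefficients. Let $T_n$ be the Taylor polynomial of degree $n$ of the exponential function, and define
\[
\Theta_0(\zeta)=\prod_{j=1}^{2J}(1+\zeta^2/j^2),\qquad\Theta(u,\zeta)=\Theta_0(\zeta)\,T_n(H(u,\zeta)).
\]
For large $n$, the factor $T_n(H)$ has no zeros on $\{|u|\leq7R,\ |\zeta|\leq2J+1\}$. Moreover, uniformly on $|u|\leq7R$,
\begin{equation}
\label{eq:psi}
\psi_l(u):=\frac{e^{3u\cdot u/2}}{T_n(\frac32u\cdot u-k_l(u))}\longrightarrow e^{k_l(u)}\qquad\text{as }n\to\infty.
\end{equation}
Fix such an $n$. Since $\Theta(u,0)=1$, we can choose $\sigma$ so that (a) holds.

\emph{Step 2: elementary loops.} The constants in this step are independent of $W$. Let
\[
\mathcal S_W=\{w:|\re w|\leq R,\ \sigma W\leq\im w\leq2JW+1,\ |w-\ii jW|\geq1\text{ for }1\leq j\leq2J\}.
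\]
For $|u|\leq7R$ and $w\in\mathcal S_W$, we have $|\Theta(u,w/W)|\geq c/W$ and $|e^{-\phi}|\geq ce^{(\im w)^2}$. Hence
\begin{equation}
\label{eq:dominant}
F=\epsilon\,\Theta(u,w/W)\,e^{-3\phi/2}\big(1+O(e^{-cW^2})\big),
\end{equation}
and the right side of \eqref{eq:lift} is $O(e^{-cW^2})$. A path of length $O(W)$ in $\mathcal S_W$ therefore has holonomy $\id+O(e^{-cW^2})$ on any fixed ball $|u|\leq R'<7R$. By Cauchy's estimates, the same holds in the $C^1$ norm. This proves (b).

For $j\in\{2l-1,2l\}$, put
\[
\kappa_j=\frac{2\pi\ii}{\epsilon\,\Theta_0'(\ii j)},\qquad
\tau_j=|\kappa_j|We^{-3j^2W^2/2},\qquad
Y_j(u)=\psi_l(u)(A_0u+\ii jWb).
\]
The number $\kappa_j$ is real, because $\Theta_0'$ is a real odd polynomial. On the circle $|w-\ii jW|=1$, the right side of \eqref{eq:lift} and its $u$-derivative are $O(\tau_je^{CW})$. Freezing $u$ in the integral equation for the lift thus causes an error $O(\tau_j^2e^{CW})$. Replacing $F$ by the main term of \eqref{eq:dominant} causes an error $O(\tau_je^{CW-cW^2})$. The residue theorem gives
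\[
\oint_{|w-\ii jW|=1}\frac{(A_0u+bw)e^{3\phi/2}}{\epsilon\,\Theta(u,w/W)}\,dw=\sgn(\kappa_j)\,\tau_jY_j(u).
\]

Join the circle to $w_*$ by a path of length $O(W)$ in $\mathcal S_W$. This conjugates its holonomy by a map that is $\id+O(e^{-cW^2})$ in $C^1$. The displacement is thereby changed by $O(\tau_jWe^{-cW^2})$. After orienting the loop suitably and decreasing $c$, we obtain holonomies $\gamma_j$ based at $w_*$ with
\begin{equation}
\label{eq:loop}
\gamma_j^{\pm1}(u)=u\pm\tau_j\big(Y_j(u)+O(e^{-cW^2})\big)\qquad\text{for }|u|\leq6R.
\end{equation}

\emph{Step 3: a Lie algebra.} Let $\mathcal D=\{|u|<5R\}$. Let $\mathfrak g$ be the set of holomorphic vector fields $Z$ on $\mathcal D$ for which there are positive numbers $t_W\to0$ and holonomies $g_W$, of loops based at $w_*$ for the plant $f_W$, such that
\begin{equation}
\label{eq:algebra}
g_W=\id+t_W(Z+o(1))\qquad\text{as }W\to\infty.
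\end{equation}
This means that, on each compact subset of $\mathcal D$, the map $g_W$ is defined for large $W$ and the expansion is uniform.

If $n_W$ are positive integers and $n_Wt_W\to0$, then $g_W^{n_W}=\id+n_Wt_W(Z+o(1))$. Any two fields $Z,Z'\in\mathfrak g$ can therefore be represented by maps $g_W,g_W'$ with a common scale $t_W$. For example, one may take the square root of the larger original scale. Inverses, compositions and constant changes of scale then show that $\mathfrak g$ is a real vector space. By Cauchy's estimates, the expansion \eqref{eq:algebra} also holds in $C^1$ on compact sets. Taylor's formula gives
\[
g_W\circ g_W'-g_W'\circ g_W=t_W^2\big(DZ\,Z'-DZ'\,Z+o(1)\big).
\]
Composing on the right with $(g_W'\circ g_W)^{-1}$ shows that $\mathfrak g$ is closed under Lie brackets.

Equation~\eqref{eq:loop}, with scale $jW\tau_j$, shows that $\ii\psi_lb\in\mathfrak g$. To obtain $\psi_lA_0u$, take $j=2l-1$ and
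\[
n_1=\lfloor(j+1)W^{-3}/\tau_j\rfloor,\qquad n_2=\lfloor jW^{-3}/\tau_{j+1}\rfloor.
\]
The fields $Y_j,Y_{j+1}$ and their derivatives are $O(W)$. The total displacement during the composition below is thus $O(W^{-2})$, and summing \eqref{eq:loop} gives
\[
\gamma_j^{n_1}\circ\gamma_{j+1}^{-n_2}
=\id+W^{-3}\big((j+1)Y_j-jY_{j+1}\big)+O(W^{-4})
=\id+W^{-3}\psi_lA_0u+O(W^{-4}).
\]
Hence $\mathfrak g$ contains the real Lie algebra generated by $\psi_lA_0u$ and $\ii\psi_lb$, for $1\leq l\leq J$.

\emph{Step 4: the choice of $k_l$ and $n$.} Consider the real Lie algebra generated by $e^kA_0u$ and $\ii e^kb$, where $k$ ranges over all complex polynomials. Its closure $\mathfrak h$ under locally uniform convergence on $\CC^{d-1}$ is again a Lie algebra. It contains $A_0u$. Since $(e^{sk}-1)/s\to k$ as the real number $s$ tends to zero, it also contains $kb$ for every $k$. For a constant vector $\beta$,
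\[
[A_0u,k\beta]=(Dk\,A_0u)\beta-kA_0\beta.
\]
By induction, $\mathfrak h$ contains $kA_0^jb$ for all $j\geq0$ and all $k$. Since $(A_0,b)$ is controllable, $\mathfrak h$ contains every polynomial vector field.

In particular, it contains $Z_\nu(u)=-(\log2)(u-2q_\nu)$. The forward flow of $Z_\nu$ preserves $|u|\leq4R$, and its time-one map is $u\mapsto q_\nu+u/2$. Approximate each $Z_\nu$ on $\overline{\mathcal D}$ by a finite real combination of iterated brackets of the generators. Let $k_1,\dots,k_J$ be the polynomials that occur. By \eqref{eq:psi} and Cauchy's estimates, replacing $e^{k_l}$ by $\psi_l$ changes these combinations arbitrarily little when $n$ is large.

We can thus choose the $k_l$ and $n$ so that $\mathfrak g$ contains fields $Z_\nu'$ with the following properties. Their flows from $|u|\leq4R$ stay in $\mathcal D$ up to time one, and their time-one maps are within $R/16$ of $q_\nu+u/2$. If $g_W$ represents $Z_\nu'$ in \eqref{eq:algebra}, the convergence of Euler's method shows that $g_W^{\lfloor1/t_W\rfloor}$ tends to this time-one map, uniformly on $|u|\leq4R$. This proves (c).
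\end{proof}

\subsection{Proof of Theorem~\ref{th:generic}}
\begin{proof}
Let $\calO\subset\Hx$ be a nonempty open set. It suffices to find a nonempty open subset of $\calO$ on which (i) and (ii) hold. By Lemma~\ref{lem:hyp}, we may assume that (i) holds throughout $\calO$. Choose a model function $f_*\in\calO$. We will shrink $\calO$ around $f_*$.

\emph{Step 1: a compact set that meets every nonconstant orbit.} The equilibria of $v_{f_*}$ are isolated and form a compact set, so there are finitely many. Take a large closed ball in $\RR^d$ whose interior is entered by every trajectory of every plant near $f_*$. Remove small open balls about the equilibria, with disjoint closures, inside the balls given by Lemma~\ref{lem:length}. Call the remaining compact set $K$. An orbit that avoids $K$ lies in one of the small balls, by connectedness, and is therefore constant. After shrinking $\calO$, every nonconstant real orbit of every $f\in\calO$ meets $K$.

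\emph{Step 2: reaching a transversal.} Let $M$ be given by Lemma~\ref{lem:climb}. By Lemma~\ref{lem:reach}, each $x\in K$ is joined to $E_M$ by a solution of the plant $f_*$ along some path in complex time. The same path works for nearby $x$ and $f$. By compactness, after shrinking $\calO$ again, there is a compact set $K'\subset E_M$ that meets $L_f(x)$ for all $x\in K$ and $f\in\calO$.

Choose $R$ with $K'\subset\{|z|\leq R-3\}$. Choose finitely many points $q_\nu$ in the ball $|u|\leq R$ such that every point of this ball is within $R/4$ of one of them. Apply Lemma~\ref{lem:holonomy}. Since $\Theta(u,0)=1$, fact (G3) gives $\|f_W-f_*\|_{\Hx}=O(1/W)$. Fix $W$ so large that the lemma applies, $f_W\in\calO$, and $\sigma W\geq R$.

For $x\in K$, take a point of $L_{f_W}(x)\cap K'$. Conjugating if necessary, we obtain a point $z_0\in L_{f_W}(x)\cap E_M$ with $|z_0|\leq R-3$ and $\im w_0\geq0$. By Lemma~\ref{lem:climb} and Lemma~\ref{lem:holonomy}(a), we can follow the leaf up to $\im w=\sigma W$. By Lemma~\ref{lem:holonomy}(b), we can then follow it horizontally to $w_*$. Thus, for $f=f_W$,
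\begin{equation}
\label{eq:hit}
L_f(x)\cap\big(\{|u|<R\}\times\{w_*\}\big)\neq\emptyset\qquad\text{for every }x\in K.
\end{equation}
These paths persist under small changes of $x$ and $f$, once a short segment is added to correct the initial value of $w$ in the lift. Since $K$ is compact, \eqref{eq:hit} holds on a neighborhood $\calO'\subset\calO$ of $f_W$. We shrink $\calO'$ so that the finitely many loops of Lemma~\ref{lem:holonomy}(c) also satisfy \eqref{eq:contract} for every $f\in\calO'$.

\emph{Step 3: density.} Fix $f\in\calO'$, and put $r_\nu(u)=G_\nu(u)-q_\nu-u/2$. By \eqref{eq:contract} and Cauchy's estimate, $\|Dr_\nu\|\leq1/8$ on $|u|\leq3R$. Hence $G_\nu$ maps this ball into itself with Lipschitz constant at most $5/8$.

Given $|u'|\leq R$, choose $\nu$ with $|u'-q_\nu|\leq R/4$. The map $u\mapsto2(u'-q_\nu)-2r_\nu(u)$ is a contraction of $|u|\leq R$ into itself, and its fixed point satisfies $G_\nu(u)=u'$. By iteration, for every $n$ we can write
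\[
u'=G_{\nu_1}\circ\cdots\circ G_{\nu_n}(u_n),\qquad|u_n|\leq R.
\]
Let $x\in K$, and apply the same composition to a point supplied by \eqref{eq:hit}. The result is a point of $L_f(x)$ within $2R(5/8)^n$ of $(u',w_*)$. The closure of $L_f(x)$ therefore contains $\{|u|\leq R\}\times\{w_*\}$.

This closure is invariant under the local complex flow. The flow is transverse to $\{|u|\leq R\}\times\{w_*\}$, since $F\neq0$ there. So the closure contains a nonempty open subset of $\CC^d$. By Step 1, an entire function that vanishes on an arc of a nonconstant real orbit vanishes on $L_f(x)$ for some $x\in K$. It then vanishes on an open set, and hence everywhere.
\end{proof}

\section{Global Convergence and an Example}
\label{sec:main}
\subsection{The Main Theorem}
\begin{theorem}
\label{th:main}
Let the kernel be Gaussian, $d\geq2$, $A$ Hurwitz, and $(A,B)$ controllable. There is an open dense set $\calU\subset\Hx$, depending only on $A$, $B$ and the kernel, such that the estimator \eqref{eq:estimator} has the following properties for all $f\in\calU$, $x_0\in X$, $\mu>0$ and $Q>0$.
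\begin{itemize}
\item[(a)] Suppose $x(t)$ does not tend to an equilibrium. Then, for every initial estimate, $\tilde x(t)\to0$ and $\hat f(t)\to f$ weakly in $\Hx$. The convergence of $\hat f(t,\cdot)$, and of each of its spatial derivatives, is uniform on every bounded subset of $X$.
\item[(b)] Suppose $x(t)$ tends to an equilibrium. Then the initial errors for which $\hat f(t)\to f$ pointwise on $X$ lie in a closed subspace of infinite codimension.
\item[(c)] Suppose $x(t)$ is nonconstant and periodic, or $\omega^+(x_0)$ is a hyperbolic periodic orbit. Then, for every initial estimate,
\[
\sup_{y\in X}|\hat f(t,y)-f(y)|\leq\|\hat f(t)-f\|_{\Hx}\longrightarrow0.
\]
\item[(d)] If $d=2$, the conclusion of (c) holds whenever $x(t)$ does not tend to an equilibrium.
\end{itemize}
\end{theorem}
\begin{proof}
Take $\calU=\calU_0$ if $d>2$, and $\calU=\calU_0\cap\calU_2$ if $d=2$. By Theorem~\ref{th:generic} and (G1), every nonconstant orbit determines $X$, and every equilibrium is hyperbolic.

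In case (a), the set $\omega^+(x_0)$ has more than one point. Condition D thus holds for $\Omega=X$, and Theorem~\ref{th:conv} applies. By (G1) and Montel's theorem, the convergence is locally uniform on $\CC^d$, so all derivatives converge as well. Part (b) is Theorem~\ref{th:converse}.

A trajectory whose limit set is a hyperbolic periodic orbit approaches a periodic solution exponentially, by the stable manifold theorem with asymptotic phase \cite[Ch.~3]{perko}. Part (c) therefore follows from Theorem~\ref{th:conv}(ii). Part (d) follows from (c) and Lemma~\ref{lem:hyp}.
\end{proof}

\subsection{An Example and the Role of the Hypotheses}
Let $d=2$, $\knl(x,y)=e^{-|x-y|^2}$, and
\[
A=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\qquad
B=\begin{bmatrix}0\\1\end{bmatrix},\qquad
f_0(x)=x_2e^{1-|x|^2},\qquad x_0=(1,0).
\]
The unit circle is a periodic orbit. The divergence of the vector field on it equals $-2x_2^2$, so the orbit is hyperbolic and attracting. The function $g(x)=(1-|x|^2)e^{-|x|^2}$ belongs to $\Hx$ and vanishes on the circle. Thus $(0,g)$ is a constant solution of \eqref{eq:error}, and Theorem~\ref{th:main} cannot hold with $\calU=\Hx$.

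On the other hand, for every $f$ in a small neighborhood of $f_0$, the trajectory from $x_0$ tends to a hyperbolic limit cycle near the circle. For an open dense subset of this neighborhood, the estimator recovers $f$ uniformly on the whole plane from that one trajectory. By Proposition~\ref{prop:pe}, none of these trajectories satisfies PE.1 or PE.2 for any nonempty set.

The other hypotheses also exclude real obstructions. If $(A,B)$ is not controllable, its controllable subspace is invariant under the plant. A nonzero linear form that vanishes there, multiplied by $\knl_0$, is an error that no trajectory in this subspace can correct. For a Sobolev--Mat\'ern kernel, a smooth bump function supported away from the trajectory is likewise never corrected.

\section{Conclusions}
For a Gaussian kernel and an open dense set of controllable plants, the RKHS embedded estimator converges on the whole state space, from every initial estimate, exactly when the trajectory does not tend to an equilibrium. No PE condition has to be checked.

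The result concerns the infinite-dimensional estimator with exact measurements, and it gives no rate. Away from the orbit the estimate relies on analytic continuation, so convergence there should be expected to be slow. We have not shown that $\calU$ has full measure in any probabilistic sense. For $d\geq3$, we also leave open whether the weak convergence in Theorem~\ref{th:main}(a) can be replaced by norm convergence outside the periodic cases of part (c).

\section*{Appendix}
\subsection{Proof of Lemma~\ref{lem:hyp}}
\begin{proof}
Put $\beta=-A^{-1}B$. The equilibria are the points $s\beta$ with $s=f(s\beta)$, and they satisfy $|s|\leq\|f\|_{\Hx}$. Suppose $f_n\to f$ and each $f_n$ has a nonhyperbolic equilibrium. A subsequence of these equilibria then converges to a nonhyperbolic equilibrium of $f$. This proves openness.

For density, use Sard's theorem to choose a small regular value $\kappa$ of $s\mapsto(s-f(s\beta))e^{s^2|\beta|^2}$. Replace $f$ by $f+\kappa e^{-\phi}$. The zeros of $s-f(s\beta)$ are now simple and finite in number. By Hermite interpolation, we can add a function $pe^{-\phi}$ that vanishes at these equilibria, has prescribed gradients there, and depends linearly on the prescribed gradients. If these are small, no new equilibria appear. The Jacobian at an equilibrium is $A+B\nabla f^T$. By controllability, the coefficients of its characteristic polynomial are an invertible affine function of $\nabla f$. Arbitrarily small changes of the gradients therefore make all the equilibria hyperbolic.

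Now let $d=2$. Let $\calU_2$ consist of the functions for which all equilibria and periodic orbits are hyperbolic and there is no saddle connection, homoclinic or heteroclinic. By the Poincar\'e--Bendixson theorem, every positive limit set is then an equilibrium or a hyperbolic periodic orbit. All bounded orbits lie in a large ellipse $\{x^TPx\leq C\}$, which the flow enters transversally, locally uniformly in $f$. On such a disc, the three conditions are the Andronov--Pontryagin conditions, and they define a $C^1$-open set of vector fields \cite{peixoto}. Hence $\calU_2$ is open.

To prove that it is dense, take $f$ with hyperbolic equilibria. Put $h=A_0u+bw$ and $f_s=f+she^{-\phi}$, and write $v_s=v_{f_s}$. The equilibria do not depend on $s$, and they remain hyperbolic for small $s$. We have
\[
\det(v_s,\partial_sv_s)=h^2e^{-\phi}\geq0.
\]
This function does not vanish identically on a nonconstant orbit, because $\dot u=h$ and $b\neq0$. Consider the displacement of the return map at a periodic orbit, or the splitting of a saddle connection. By the variational formulas in \cite[Ch.~4]{perko}, its derivative with respect to $s$ is a nonzero multiple of
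\[
\int\exp\Big(-\int_0^t\operatorname{div}v_s\,d\tau\Big)\,h^2e^{-\phi}\,dt>0,
\]
where the integral is taken along the orbit, over one period or over $\RR$ respectively.

Countably many local displacement and splitting functions account for all periodic orbits and connections in the family. Each splitting function has isolated zeros, so connections occur for only countably many $s$. The zero set of each displacement function is locally a graph $s=s(r)$ over the transversal coordinate $r$. Nonhyperbolic periodic orbits correspond to critical points of $s(r)$. By Sard's theorem, they occur only for a null set of $s$. Thus $f_s\in\calU_2$ for almost every small $s$.
\end{proof}

\end{document}
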